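# Sharp Algorithm-Dependent Bounds for Multi-Source Domain Adaptation: A Threshold at Alignment Weight One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Marchand (2023) bound the generalization gap of Multi-source Domain Adaptation (MDA) by mutual information. We determine how far their bounds can be improved. Suppose that the representation uses $a$ nats of a labeled target sample of size $m$, the predictor uses $b$ further nats, and the source and alignment terms have weight $\epsilon$. For $\sigma$-sub-Gaussian losses, the worst-case gap is, to leading order,
$$\sigma\sqrt{2\big(a+(1-2\epsilon)_+^2\,b\big)/m}.$$
We construct problems attaining this value and prove a matching upper bound. The predictor thus leaves the leading term at $\epsilon=1/2$, whereas earlier bounds charge for it at every $\epsilon<1$. For a fixed representation and fixed $\epsilon\in[1/2,1)$, the exact order is $(b/m)\sqrt{\log(1+m/b)}$ instead of $\sqrt{b/m}$. In contrast, the bound for unsupervised MDA is already optimal, including its constant.

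## 1 INTRODUCTION

A learner with few labels from a target domain often has many labels from related source domains. A common way to use them is to learn a representation on which a mixture of the sources resembles the target. Chen and Marchand (2023) analyze this approach through the objective
$$(1-\epsilon)\cdot\text{target risk}+\epsilon\cdot(\text{source risk}+\text{Wasserstein distance}).$$
They bound the amount by which its empirical value underestimates the true target risk. Their bound has one term for the two empirical risks and another for the empirical distance.

These errors interact. The empirical distance is a maximum over critics, and the critics include the loss of every predictor. Sampling noise that makes one predictor look too good also lets a critic make the domains look too far apart. The first effect lowers the objective with weight $1-\epsilon$, and the second raises it with weight $\epsilon$. This suggests a cancellation at $\epsilon=1/2$. However, the noise need not be symmetric, and the representation is itself fitted to it.

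We show that the cancellation holds for every algorithm, and we find what survives it. The contributions are the following.

**Lower Bounds** We give examples showing that the gap can be as large as $\sigma\sqrt{2(a+(1-2\epsilon)_+^2b)/m}$. A second-order term persists for every $\epsilon<1$. We also show that the unsupervised bound is attained.

**Matching Generalization Bound** We prove an upper bound with the same leading term and the same second-order rate. It needs no Bernstein, symmetry or low-risk condition, and it has no term in the source sample sizes. The proof constructs a *mirror* of the learned predictor: a critic with the same distribution that overfits in the opposite direction.

## 2 RELATED WORK

**Combined Risks in DA** Weighted source and target risks were studied by Ben-David et al. (2010). Redko et al. (2017) and Shui et al. (2021) give Wasserstein versions, treating the estimation error of the distance as an added cost. The idea that an empirical discrepancy can serve as a complexity penalty goes back to Bartlett et al. (2002), who split one sample in two. We quantify this effect for arbitrary domains and a learned representation.

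**Information-Theoretic Learning in DA** The basic mutual information bound is due to Russo and Zou (2020) and Xu and Raginsky (2017). Wu et al. (2022), Bu et al. (2022) and Wang and Mao (2023) extend it to transfer learning. For the gap studied here, the best bounds we know are (1) and (2) below. With a fixed representation and $\epsilon<1$, both are at least of order $\sqrt{b/m}$. Russo and Zou show that selecting the largest of independent Gaussians attains the basic bound. Our Gaussian examples build on theirs, and the first has the two-level form of Derrida (1985).

**Gaussian Approximation** Our proof uses two ideas from recent central limit theorems for rectangles. Lopes and Masini (2026) and He and Cheng (2026) control Taylor errors through log-concavity of the first derivatives of a smoothed function. He and Cheng (2026) and Chernozhukov et al. (2026) absorb such errors in an entropy correction. Those theorems concern independent summands. Our sample is neither independent nor centered once the representation is given, and we must compare two selections made from that same sample.

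## 3 PROBLEM SETUP

**Basic Notations** We use the setting of Chen and Marchand (2023). A representation $g(u,\cdot)$, $u\in\mathcal U$, is followed by a predictor $h(v,\cdot)$, $v\in\mathcal V$. The loss on $z=(x,y)$ is $\ell_{u,v}(z)=\ell(h(v,g(u,x)),y)$. All spaces are standard Borel, all maps are measurable, and the risks of the output have finite expectations. Logarithms are natural.

The target sample $T$ consists of $m$ independent draws from $\mathcal T$. The source data $S$, independent of $T$, consist of $m_i$ independent draws from each $\mathcal S_i$. For domain weights $\alpha$, put $\mathcal S^\alpha=\sum_i\alpha_i\mathcal S_i$ and $1/m_s=\sum_i\alpha_i^2/m_i$. The corresponding empirical measures are $\hat{\mathcal T}$ and $\hat{\mathcal S}^\alpha$. The means of $\ell_{u,v}$ under $\mathcal T,\hat{\mathcal T},\hat{\mathcal S}^\alpha$ are $R_{\mathcal T},\hat R_{\mathcal T},\hat R_{\mathcal S}$.

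For a class $\tilde{\mathcal F}$ of critics, define
$$\hat{\mathbf W}(u)=\sup_{f\in\tilde{\mathcal F}}\big(\mathbb E_{\hat{\mathcal T}}-\mathbb E_{\hat{\mathcal S}^\alpha}\big)f(g(u,X),Y).$$
The **combined empirical risk** and the **generalization gap** of an algorithm with output $(U,V)$ are
$$\hat R^\epsilon=(1-\epsilon)\hat R_{\mathcal T}+\epsilon(\hat R_{\mathcal S}+\hat{\mathbf W}),\qquad gen=\mathbb E\big[R_{\mathcal T}(U,V)-\hat R^\epsilon(U,V)\big].$$

**Assumption 1.** Each $\ell_{u,v}$ is $\sigma$-sub-Gaussian under $\mathcal T$, meaning $\log\mathbb Ee^{\lambda(\ell_{u,v}-\mathbb E\ell_{u,v})}\le\lambda^2\sigma^2/2$ for all $\lambda$. The class $\tilde{\mathcal F}$ contains $\ell(h(v,\cdot),\cdot)$ for every $v$.

**Assumption 2.** The maps $g,h,\ell$ are Lipschitz with constants $K,L,M$, and $\ell$ is symmetric and satisfies the triangle inequality. The critics are 1-Lipschitz for the metric $\ell(y,y')+LM\rho_{\tilde x}(\tilde x,\tilde x')$, where $\rho_{\tilde x}$ is the metric on representations, and they attain the population Wasserstein-1 distance. Under every domain, the losses are $\sigma$-sub-Gaussian and the critics are $\sigma'$-sub-Gaussian.

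Our upper bound uses only Assumption 1. Our supervised examples satisfy both assumptions. The two main critic classes are:

- the **duplicate predictor** $\{\ell(h(v,\cdot),\cdot):v\in\mathcal V\}$, used by Chen and Marchand's algorithm;
- all 1-Lipschitz functions, which give the **exact Wasserstein distance**.

Theorem 4.2 of Chen and Marchand (2023) states that, under Assumption 2,
$$gen\le\sigma\sqrt{2\Big(\tfrac{(1-\epsilon)^2}{m}+\tfrac{\epsilon^2}{m_s}\Big)I(U,V;S,T)}+\epsilon\sigma'\sqrt{2\Big(\tfrac1m+\tfrac1{m_s}\Big)I(U;S,T)}.\tag{1}$$
We work with
$$I_U=I(U;T\mid S),\qquad I_V=I(V;T\mid U,S).$$
These satisfy $I_U\le I(U;S,T)$ and $I_U+I_V\le I(U,V;S,T)$.

Assumption 1 gives $\hat R_{\mathcal S}+\hat{\mathbf W}\ge\hat R_{\mathcal T}$, so the gap of a fixed algorithm is nonincreasing in $\epsilon$. The conditional mutual information bound, as used by Bu et al. (2022), therefore yields
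$$gen\le\sigma\sqrt{2(I_U+I_V)/m}.\tag{2}$$

Finally, let $e_n$ be the expected maximum of $n$ independent standard normals, so that $e_n\sim\sqrt{2\log n}$. Let
$$\omega(r)=r\sqrt{\log(1+1/r)},\qquad\omega(0)=0.$$
This function is increasing and concave, being the geometric mean of $r$ and $r\log(1+1/r)$.

## 4 SUPERVISED MDA

### 4.1 Lower Bounds

The first example applies to exact minimization of the combined empirical risk.

**Theorem 4.1.** Fix the sample sizes, $\alpha$, $\epsilon\in[0,1]$, integers $n_1,n_2\ge1$ and $\delta>0$. There is a problem with $|\mathcal U|=n_1$, $|\mathcal V|=n_2$ and the duplicate predictor in which every minimizer of $\hat R^\epsilon$ has
$$gen\ge\frac{\sigma}{\sqrt m}\sqrt{e_{n_1}^2+\frac{(1-2\epsilon)_+^2}{1+m/m_s}\,e_{n_2}^2}-\delta.$$

The next examples have a fixed representation and hold for both critic classes.

**Theorem 4.2.** Let $2\le b\le m$. Each of the following holds for some problem and algorithm with $|\mathcal U|=1$ and $\log|\mathcal V|\le b$.

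**(a)** If $\epsilon<1/2$ and the source samples are large enough, then $gen\ge(1-2\epsilon)\,\sigma\sqrt{b/(7m)}$.

**(b)** For any $\epsilon<1$ and any source sample sizes, $gen\ge\frac16(1-\epsilon)^2\sigma\,\omega(b/m)$.

The proofs are in Appendices B.1 and B.2. In part (b), the predictor memorizes rare target points. The critic gains nothing from their fluctuations, because an empirical frequency cannot fall below zero.

### 4.2 Generalization Bound

These examples account for the worst case.

**Theorem 4.3.** There is an absolute constant $C$ such that, under Assumption 1, every algorithm with $I_U\le a$ and $I_V\le b$ satisfies
$$gen\le\sigma\sqrt{\frac{2\big(a+(1-2\epsilon)_+^2\,b\big)}{m}}+C\sigma\,\omega\Big(\frac{a+b}{m}\Big)$$
for all $\epsilon\in[0,1]$, all $\alpha$ and all sample sizes. For $\epsilon=1$, the last term can be omitted.

Let $\Gamma_\epsilon(a,b,m)$ be the supremum of $gen/\sigma$ over problems satisfying Assumptions 1 and 2, over source sample sizes, and over algorithms with $I_U\le a$ and $I_V\le b$. We always have $I_U\le\log|\mathcal U|$ and $I_V\le\log|\mathcal V|$. Taking $n_1=\lfloor e^a\rfloor$, $n_2=\lfloor e^b\rfloor$ and $m_s\to\infty$ in Theorem 4.1, the three theorems give the following.

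**Corollary 4.4.** **(a)** If $a,b\to\infty$ and $a+b=o(m)$, then
$$\Gamma_\epsilon(a,b,m)=(1+o(1))\sqrt{2\big(a+(1-2\epsilon)_+^2b\big)/m}$$
for every fixed $\epsilon<1/2$. The same holds for $\epsilon\ge1/2$ if $\omega(b/m)=o(\sqrt{a/m})$.

**(b)** For $2\le b\le m$ and $0\le\epsilon\le\epsilon_0<1$,
$$\Gamma_\epsilon(0,b,m)\asymp(1-2\epsilon)_+\sqrt{\frac bm}+\frac bm\sqrt{\log\Big(1+\frac mb\Big)},$$
with constants depending only on $\epsilon_0$. This also holds when the supremum is restricted to either of the two critic classes.

**Choice of the Weights** Part (b) is uniform through the threshold, including $\epsilon=1/2$ itself. Half of the weight can therefore stay on the target risk with no first-order charge for the predictor. The quantity $\sum_i\alpha_i^2/m_i$ is not needed to control this gap. Since the proof conditions on $S$, the weights $\alpha$ may depend on the source data at no cost. If they also depend on $T$, the theorem holds with $\alpha$ counted as part of $U$.

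**Mirror Selection** Theorem 4.3 follows from a statement about selection bias under a distorted sampling law.

**Proposition 4.5.** Let $\mathcal V$ be finite, and let each $f_v$, $v\in\mathcal V$, be centered and 1-sub-Gaussian under $P$. Let $Z=(Z_1,\dots,Z_m)$ and $V$ have any joint law for which
$$a=D_{\rm KL}(P_Z\|P^m),\qquad b=I(V;Z)$$
are finite. Put $\xi(v)=\frac1m\sum_if_v(Z_i)$. For each $\epsilon\in[0,1/2]$ there is a randomized function $V'$ of $Z$, with the same marginal law as $V$, such that
$$(1-\epsilon)\,\mathbb E\xi(V)+\epsilon\,\mathbb E\xi(V')\le\sqrt{2(a+(1-2\epsilon)^2b)/m}+C\omega\big((a+b)/m\big).$$

The idea is to reveal the sample one point at a time. The bias of $V$ splits into a drift, caused by the distorted law, and an innovation, caused by updates to the posterior of $V$. The mirror $V'$ reverses the innovation without increasing the bound on the drift. The weighted sum then retains the drift and a fraction $1-2\epsilon$ of the innovation. The two parts draw on complementary shares of the loss variance, so their costs add under one square root. Proofs are in Appendices B.3 and B.4.

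### 4.3 Gradient Norm Bound

Consider Langevin updates with step sizes $\eta_u^k$, gradient estimates $G_u^k$ and Gaussian noise of variance $\sigma_k^2$. Put $\delta_u=\sum_k(\eta_u^k)^2\mathbb E\|G_u^k\|_2^2/(2\sigma_k^2)$, and define $\delta_v$ likewise. Following Pensia et al. (2018), Chen and Marchand (2023, proof of Theorem 6.1) obtain $I(U;S,T)\le\delta_u$ and $I(U,V;S,T)\le\delta_u+\delta_v$.

For $c\in[0,1]$, we have $I_U+cI_V=(1-c)I_U+c(I_U+I_V)\le\delta_u+c\delta_v$. Theorem 4.3 thus gives
$$gen\le\sigma\sqrt{2\big(\delta_u+(1-2\epsilon)_+^2\delta_v\big)/m}+C\sigma\,\omega\big((\delta_u+\delta_v)/m\big).$$

## 5 UNSUPERVISED MDA

Now the target sample $T'$ consists of $m'$ unlabeled inputs, which receive pseudo labels $\hat y=h(v,g(u,x))$. Let $\mathbf W(u,v)$ be the exact Wasserstein distance between the pseudo-labeled target and $\mathcal S^\alpha$ after representation. Let $\gamma^*_{u,v}$ be an optimal coupling, and let $\hat{\mathbf W}(u,v)$ be the empirical distance.

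Let $(u^*,v^*)$ minimize the sum of the source and target risks, with minimum $R^*$. Define
$$R^*_{rep}(u,v)=LM\int\big[\rho_{\tilde x}(g(u^*,x),g(u^*,x'))-\rho_{\tilde x}(g(u,x),g(u,x'))\big]\,d\gamma^*_{u,v}.$$
Assume the conditions on $g,h,\ell$ in Assumption 2, and that the critics are $\sigma'$-sub-Gaussian under the sources and the pseudo-labeled target. Theorem 5.2 of Chen and Marchand (2023) states that
$$\mathcal G:=\mathbb E\big[(R_{\mathcal T}-\hat{\mathbf W}-R^*_{rep})(U,V)\big]-R^*\le\sigma'\sqrt{2\big(\tfrac1{m'}+\tfrac1{m_s}\big)I(U,V;S,T')}.$$

**Theorem 5.1.** Fix the sample sizes, $\alpha$, $n\ge1$ and $\delta>0$. Each of the following holds for some problem satisfying these conditions and some algorithm with $I(U,V;S,T')\le\log n$.

**(a)** $\mathcal G\ge\sigma'e_n\sqrt{1/m'+1/m_s}-\delta$.

**(b)** $U$ is constant and $\mathcal G\ge\sigma'e_n/(2\sqrt{m'})-\delta$.

**Discussion** By (a), the source term and the constant of the unsupervised bound are both necessary. By (b), the predictor's information costs a square-root term even for a fixed representation. The proof is in Appendix C.

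## 6 DISCUSSION AND CONCLUSION

**Limitation** The results concern the expected gap. They do not give faster convergence of the target risk, since a rich predictor class or a small source sample still inflates $\hat{\mathbf W}$. The leading constant is attained with the duplicate predictor. For the exact Wasserstein distance, we identify the threshold and the order of the predictor's contribution, but not its constant.

**Role of the Critic** The requirement that the critics contain the losses cannot be dropped. In the example of Theorem 4.1, a single constant critic also satisfies Assumption 2. With that critic, the gap can reach $(1-\epsilon)\sigma e_{n_2}/\sqrt m-\delta$.

In summary, the supervised bound can be improved by discounting the predictor's information by $(1-2\epsilon)_+^2$, and no further at leading order. The unsupervised bound cannot be improved by any constant factor.

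## A TECHNICAL LEMMAS

**Lemma A.1 (Change of measure).** Let $k=D_{\rm KL}(Q\|P)$. Then $\mathbb E_Qf\le k+\log\mathbb E_Pe^f$. Consequently:

**(i)** if $|f|\le1$, then $|\mathbb E_Qf-\mathbb E_Pf|\le k+\mathbb E_Pf^2$;

**(ii)** if $0\le f\le1$, then $\mathbb E_Qf\le2\mathbb E_Pf+k$ and $\mathbb E_Pf\le2\mathbb E_Qf+2k$.

*Proof.* The first statement is the Donsker–Varadhan inequality. Apply it to $\pm f$, using $e^w\le1+w+w^2$ on $[-1,1]$ and $e^{-w}\le1-w/2$ on $[0,1]$. ∎

**Setting** For the rest of this appendix, $\mathcal V$ is finite and $\pi$ is a probability vector with full support. The numbers $\eta\in(0,1/40]$ and $r\in(0,1/2]$ are sufficiently small, and
$$\kappa=\frac{\eta}{8\sqrt{\log(1/r)}}\le\eta,\qquad0<\theta\le1,\qquad\theta^2\kappa^2\le2r.$$
Constants in $C$ and $O(\cdot)$ are absolute and **do not depend on $\eta$**.

Let $B=B(Z)\in[-\eta,\eta]^{\mathcal V}$ be centered under $P$, with covariance $\Sigma$ and $\Sigma_{vv}\le\kappa^2$. Let $G\sim N(0,\Sigma)$, and put $s(\mu)=\mu^\top\Sigma\mu$. For $y\in\mathbb R^{\mathcal V}$ and probability vectors $\mu$, define
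$$F(y)=\log\sum_v\pi_ve^{y_v},\qquad\Psi_t(y)=\mathbb Ee^{-\theta F(y+\sqrt tG)},\qquad\varphi_t=-\theta^{-1}\log\Psi_t,$$
$$\mathcal L_t(\mu)=\inf_y\{\varphi_t(y)-\mu\cdot y\}.$$
Thus $\varphi_t$ is a Hopf–Cole smoothing of $F$. The Gibbs variational formula gives $\mathcal L_0(\mu)=-D_{\rm KL}(\mu\|\pi)$. Also $\varphi_t(y+c\mathbf 1)=\varphi_t(y)+c$, and $\varphi_t(y)-\max_vy_v$ is bounded. Hence $\mathcal L_t$ is bounded, and the infimum is attained when $\mu$ has full support.

Put
$$N_v(y)=\pi_v\,\mathbb E\exp\big(y_v+\sqrt tG_v-(1+\theta)F(y+\sqrt tG)\big).$$
Then $\sum_vN_v=\Psi_t$, $\partial_v\Psi_t=-\theta N_v$ and $\partial_v\varphi_t=N_v/\Psi_t$. Gaussian convolution preserves log-concavity (Prékopa, 1973). So each $N_v$ is log-concave and $\varphi_t$ is convex.

At a given $(t,y)$, write
$$q=\nabla\varphi_t(y),\qquad A=\nabla^2\varphi_t(y),\qquad H=\operatorname{diag}(q)^{-1}A,\qquad\|x\|_q^2=\sum_vq_vx_v^2.$$
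Here $q$ is a positive probability vector. Differentiation gives
$$A=\operatorname{diag}(q)-(1+\theta)\tilde{\mathbb E}[pp^\top]+\theta qq^\top,\qquad q=\tilde{\mathbb E}p,$$
where $p=\nabla F(y+\sqrt tG)$ and $\tilde{\mathbb E}$ is the expectation tilted by $e^{-\theta F}$. Therefore $0\preceq A\preceq\operatorname{diag}(q)$, and $H$ is self-adjoint on $L^2(q)$ with spectrum in $[0,1]$. Moreover,
$$q\cdot Hx=0,\qquad\|Hx\|_\infty\le4\|x\|_\infty.$$
Since $\log N_v$ lies below its tangent plane,
$$N_v(y+x)\le N_v(y)\exp\big((Hx)_v-\theta\,q\cdot x\big).\tag{3}$$
We measure errors by
$$\mathcal E(x)=\|Hx\|_q^2+\theta^2\|x\|_q^2,\qquad\bar{\mathcal E}=\mathbb E\,\mathcal E(G)=\mathbb E_P\mathcal E(B)\le2\kappa^2.$$

**Lemma A.2 (Bounded increment).** If $\|x\|_\infty\le5\eta$, then
$$\|\nabla\varphi_t(y+x)-q-Ax\|_1\le10\,\mathcal E(x),$$
$$\big|\varphi_t(y+x)-\varphi_t(y)-q\cdot x-\tfrac12x^\top Ax\big|\le50\eta\,\mathcal E(x).$$

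*Proof.* For $\rho\in[0,1]$, put
$$R(\rho)=\nabla\varphi_t(y+\rho x)-q-\rho Ax,\qquad D(\rho)=\varphi_t(y+\rho x)-\varphi_t(y)-\rho\,q\cdot x\in[0,10\eta].$$
Let $R_{\max}=\max_\rho\|R(\rho)\|_1$. Integration gives $|D(\rho)-\rho^2x^\top Ax/2|\le5\eta R_{\max}$.

By (3), $\partial_v\varphi_t(y+\rho x)\le q_v\exp(\rho(Hx)_v+\theta D(\rho))$. The exponent has modulus at most $30\eta\le1$, so
$$R_v(\rho)\le q_v\big(2(Hx)_v^2+2\theta D(\rho)\big).$$
The coordinates of $R(\rho)$ sum to zero, so its $\ell_1$ norm is twice the sum of its positive parts. Hence
$$R_{\max}\le4\|Hx\|_q^2+2\theta x^\top Ax+20\eta R_{\max}\le5\mathcal E(x)+R_{\max}/2.$$
Both claims follow. ∎

**Lemma A.3 (Gaussian increment).** We have $\|\nabla\varphi_{t+1}(y)-q\|_1\le C(\bar{\mathcal E}+r)$ and
$$\varphi_{t+1}(y)=\varphi_t(y)+\tfrac12\operatorname{tr}(A\Sigma)-\tfrac\theta2s(q)+O(\eta\bar{\mathcal E}+r).$$

*Proof.* Let $\lambda_v=(HG)_v-\theta\,q\cdot G$, with variance $w_v$. Then $w_v\le25\kappa^2\le1$ and $\sum_vq_vw_v\le\bar{\mathcal E}$. Put
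$$\chi=\sum_vq_v\operatorname{Cov}(G_v,\lambda_v)=\operatorname{tr}(A\Sigma)-\theta s(q).$$
Cauchy–Schwarz gives $\chi^2\le\bar{\mathcal E}\,\mathbb E\|G\|_q^2$. Thus $\theta|\chi|\le\bar{\mathcal E}$ and $\chi^2\le\kappa^2\bar{\mathcal E}$.

For $\rho\in[0,1]$, define
$$\psi(\rho)=\frac1\theta\Big(1-\frac{\mathbb E\Psi_t(y+\rho G)}{\Psi_t(y)}\Big),\qquad d_v(\rho)=e^{\rho\lambda_v}-\frac{N_v(y+\rho G)}{N_v(y)},$$
and let $\psi^*=\max_\rho|\psi(\rho)|$. By (3), $0\le d_v(\rho)\le e^{\rho\lambda_v}$. Since $\sum_vN_v=\Psi_t$,
$$\sum_vq_v\mathbb Ed_v(\rho)=\sum_vq_v\big(e^{\rho^2w_v/2}-1\big)+\theta\psi(\rho)\le\bar{\mathcal E}+\theta\psi^*.\tag{4}$$

Differentiation gives $\psi'(\rho)=\sum_vq_v\mathbb E[G_v(e^{\rho\lambda_v}-d_v(\rho))]$. For the first part,
$$\mathbb E[G_ve^{\rho\lambda_v}]=\rho\operatorname{Cov}(G_v,\lambda_v)e^{\rho^2w_v/2},\qquad|\operatorname{Cov}(G_v,\lambda_v)|\le5\kappa^2\le\eta.$$
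For the second, $\mathbb P(|G_v|>\eta)\le2r^{32}$, so Cauchy–Schwarz on this event gives
$$|\mathbb E[G_vd_v(\rho)]|\le\eta\,\mathbb Ed_v(\rho)+Cr.$$
Using (4) and integrating from $\psi(0)=0$,
$$|\psi(\rho)-\rho^2\chi/2|\le2\eta\bar{\mathcal E}+\eta\theta\psi^*+Cr.$$
It follows that $\psi^*\le|\chi|+C(\eta\bar{\mathcal E}+r)\le1/2$. Consequently,
$$\theta\psi^*\le C(\bar{\mathcal E}+r),\qquad\psi(1)=\chi/2+O(\eta\bar{\mathcal E}+r),\qquad\psi(1)^2=O(\eta\bar{\mathcal E}+r).$$

The second claim now follows from
$$\varphi_{t+1}(y)-\varphi_t(y)=-\theta^{-1}\log(1-\theta\psi(1))=\psi(1)+O(\psi(1)^2).$$
The first follows from (4) and
$$\partial_v\varphi_{t+1}(y)=q_v\,\frac{e^{w_v/2}-\mathbb Ed_v(1)}{1-\theta\psi(1)}.\qquad∎$$

**Lemma A.4 (One posterior update).** Let $Z\sim Q$ with $k=D_{\rm KL}(Q\|P)<\infty$, and let $\mu$ have full support. Call a random probability vector $\nu=\nu(Z)$ an *update* if $\mathbb E_Q\nu=\mu$, and put $J(\nu)=\mathbb E_QD_{\rm KL}(\nu\|\mu)$.

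**(a)** Every update satisfies
$$\mathbb E_Q\big[\mathcal L_t(\nu)+(\nu-\mu)\cdot B\big]-\tfrac\theta2s(\mu)\le\mathcal L_{t+1}(\mu)+J(\nu)+C(k+r).$$

**(b)** Some update with full support satisfies
$$\mathbb E_Q\big[\mathcal L_t(\nu)-(\nu-\mu)\cdot B\big]-\tfrac\theta2s(\mu)\ge\mathcal L_{t+1}(\mu)-\tfrac12J(\nu)-C(k+r).$$

*Proof.* **Step 1: Estimates at any point $y$.** Put
$$\bar B=B-\mathbb E_QB,\qquad j=\mathbb E_Q\|H\bar B\|_q^2,\qquad\mathrm{err}=\eta j+k+r.$$
For any update, $\mathbb E_Q(\nu-\mu)\cdot B=\mathbb E_Q\nu\cdot\bar B$. Pinsker's inequality gives $\|\mathbb E_QB\|_\infty^2\le2\eta^2k$.

Lemma A.1(ii), applied to $\|HB\|_q^2$, gives $\bar{\mathcal E}\le2j+Ck+2r$. Applied to $\mathcal E(B)$, it gives $\mathbb E_Q\mathcal E(\bar B)\le\mathbb E_Q\mathcal E(B)\le2\bar{\mathcal E}+k$. Hence
$$\bar{\mathcal E}+\mathbb E_Q\mathcal E(\bar B)\le C(j+k+r).\tag{5}$$
Since $(B^\top AB)^2\le\eta^2\mathcal E(B)$, Lemma A.1(i) gives $\mathbb E_Q\bar B^\top A\bar B=\operatorname{tr}(A\Sigma)+O(\mathrm{err})$.

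In both steps below, we choose $y$ so that
$$\|\mu-q\|_1\le C(j+k+r).\tag{6}$$
Given (6), we have $|s(q)-s(\mu)|\le2\kappa^2\|\mu-q\|_1=O(\mathrm{err})$. Lemma A.3 then yields
$$\varphi_t(y)+\tfrac12\mathbb E_Q\bar B^\top A\bar B=\varphi_{t+1}(y)+\tfrac\theta2s(\mu)+O(\mathrm{err}).\tag{7}$$
For $|\lambda|\le1/2$, apply Lemma A.1(i) to the measures $\nu,\mu$ and the function $v\mapsto\lambda(H\bar B)_v$. Averaging over $Q$ and using (6),
$$\lambda\,\mathbb E_Q\,\nu\cdot H\bar B\le J(\nu)+\lambda^2j+O(\mathrm{err}).\tag{8}$$

**Step 2: Part (a).** Let $y$ attain $\mathcal L_{t+1}(\mu)$. Then $\nabla\varphi_{t+1}(y)=\mu$, so (6) follows from Lemma A.3 and (5).

Put $x=(I-H/3)\bar B$. Then $\mathbb E_Qx=0$ and $\|x\|_\infty\le5\eta$. Since $H$ has spectrum in $[0,1]$,
$$\mathcal E(x)\le\mathcal E(\bar B),\qquad x^\top Ax\le\bar B^\top A\bar B-\tfrac59\|H\bar B\|_q^2.$$
Test the infimum defining $\mathcal L_t(\nu)$ at $y+x$. Lemma A.2, (7) and (8) give
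$$\begin{aligned}\mathbb E_Q[\mathcal L_t(\nu)+\nu\cdot\bar B]&\le\mathbb E_Q\varphi_t(y+x)-\mu\cdot y+\tfrac13\mathbb E_Q\nu\cdot H\bar B\\&\le\mathcal L_{t+1}(\mu)+\tfrac\theta2s(\mu)+J(\nu)-\tfrac5{18}j+\tfrac19j+C\,\mathrm{err}.\end{aligned}$$
For small $\eta$, the total coefficient of $j$ is negative. This proves (a).

**Step 3: Part (b).** Let $y$ minimize $\mathbb E_Q\varphi_t(y-\bar B)-\mu\cdot y$. A minimizer exists for the same reason as for $\mathcal L_t(\mu)$. Put $\nu=\nabla\varphi_t(y-\bar B)$. The first-order condition says that $\nu$ is an update.

By Lemma A.2, $\nu=q-A\bar B+R$ with $\|R\|_1\le10\mathcal E(\bar B)$. Averaging and using (5) proves (6). By convexity, $y-\bar B$ attains $\mathcal L_t(\nu)$. Lemma A.2 and (7) therefore give
$$\mathbb E_Q[\mathcal L_t(\nu)-\nu\cdot\bar B]=\mathbb E_Q\varphi_t(y-\bar B)-\mu\cdot y\ge\mathcal L_{t+1}(\mu)+\tfrac\theta2s(\mu)-C\,\mathrm{err}.$$

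The expansion of $\nu$ also gives $\mathbb E_Q\nu\cdot H\bar B=-j+O(\mathrm{err})$. By (8) with $\lambda=-1/2$, we obtain $J(\nu)\ge j/4-C\,\mathrm{err}$. For small $\eta$, this implies $j\le8J(\nu)+C(k+r)$. The error $C\,\mathrm{err}$ in the last display is then at most $J(\nu)/2+O(k+r)$. ∎

## B MISSING PROOFS IN SECTION 4

All examples use $\ell(y,y')=|y-y'|$ and $K=L=M=1$.

### B.1 Proof of Theorem 4.1

Choose $c_1,c_2\ge0$ with $c_1^2+c_2^2=\sigma^2$. Under every domain, the input is the matrix
$$X_{u,v}=c_1G_u+c_2G_{u,v},$$
where all the $G$'s are independent standard normals. The label is a constant $-\Lambda$. Let $g(u,x)$ be row $u$ of $x$, let $h(v,\tilde x)=\tilde x_v$, and use supremum metrics.

The loss $|\Lambda+X_{u,v}|$ is a $\sigma$-Lipschitz function of a standard normal, hence $\sigma$-sub-Gaussian. The population distance is zero, so every critic attains it. Both assumptions hold.

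All hypotheses have the same true risk. The gap of a minimizer is therefore that risk minus $\mathbb E\min\hat R^\epsilon$. The minimum is a Lipschitz function of finitely many losses. Replacing each loss by $\Lambda+X_{u,v}$ thus changes the gap by $o(1)$ as $\Lambda\to\infty$. After this replacement, with superscripts denoting target and weighted source sample means,
$$\hat R^\epsilon(u,v)-\Lambda=c_1G_u^T+c_2\Big[(1-\epsilon)G_{u,v}^T+\epsilon G_{u,v}^S+\epsilon\max_{v'}\big(G_{u,v'}^T-G_{u,v'}^S\big)\Big].$$

To bound the minimum from above, choose $u$ to minimize $G_u^T$, and then choose $v$ to minimize the bracket. The choice of $u$ is independent of all the brackets. With $\lambda=m/m_s$,
$$\sqrt m\;gen\ge c_1e_{n_1}+c_2e_{n_2}\Big[\sqrt{(1-\epsilon)^2+\epsilon^2\lambda}-\epsilon\sqrt{1+\lambda}\Big]-o(1).$$
For $\epsilon\le1/2$, the last bracket equals
$$\frac{1-2\epsilon}{\sqrt{(1-\epsilon)^2+\epsilon^2\lambda}+\epsilon\sqrt{1+\lambda}}\ge\frac{1-2\epsilon}{\sqrt{1+\lambda}}.$$
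Optimizing $(c_1,c_2)$ proves the claim. For $\epsilon>1/2$, take $c_2=0$. ∎

### B.2 Proof of Theorem 4.2

Let $k=\lfloor b\rfloor$, and let $\mathcal V$ consist of all subsets of $[k]$. The labels are zero and $g$ is the identity.

**(a)** All domains are uniform on $[k]$, with distinct points at distance $2\sigma$. Let $h(v,x)=2\sigma\mathbf 1\{x\in v\}$. The losses and critics are $\sigma$-sub-Gaussian by Hoeffding's lemma. Both critic classes give $\hat{\mathbf W}=2\sigma\,\mathrm{TV}(\hat{\mathcal T},\hat{\mathcal S}^\alpha)$.

Output $V=\{x:\hat{\mathcal T}(x)<1/k\}$, which is independent of $S$. Then
$$gen=2\sigma\big[(1-\epsilon)\,\mathbb E\,\mathrm{TV}(\hat{\mathcal T},\mathcal T)-\epsilon\,\mathbb E\,\mathrm{TV}(\hat{\mathcal T},\hat{\mathcal S}^\alpha)\big].$$
As the source samples grow, this tends to $2\sigma(1-2\epsilon)\mathbb E\,\mathrm{TV}(\hat{\mathcal T},\mathcal T)$.

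Berend and Kontorovich (2013) prove that $\mathbb E|\mathrm{Bin}(m,p)-mp|\ge\sqrt{mp(1-p)/2}$ for $m\ge2$ and $p\in[1/m,1-1/m]$. Taking $p=1/k$,
$$2\,\mathbb E\,\mathrm{TV}(\hat{\mathcal T},\mathcal T)\ge\sqrt{(k-1)/(2m)}\ge\sqrt{b/(6m)}.$$
This proves (a).

**(b)** Put $p=k(1-\epsilon)/(2m)\le1/2$ and $\tau=\sigma\sqrt{2\log(1/p)}$. The input space is $\{0,1,\dots,k\}$, with distinct points at distance $\tau$. Each source is the point mass at $0$. The target gives mass $p/k$ to each point of $[k]$ and the remaining mass to $0$. Let $h(v,x)=\tau\mathbf 1\{x\in[k]\setminus v\}$.

By Kearns and Saul (1998), a Bernoulli variable with mean $w\le1/2$ is sub-Gaussian with variance proxy
$$\frac{1-2w}{2\log((1-w)/w)}\le\frac1{2\log(1/w)},$$
with the endpoints read by continuity. The inequality follows from $-\log(1-w)\le2w\log2\le2w\log(1/w)$. Thus all losses are $\sigma$-sub-Gaussian. The critics have oscillation at most $\tau$, so they are sub-Gaussian too.

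The loss of $v=\emptyset$ attains both the population and the empirical Wasserstein distance. Hence $\hat{\mathbf W}=\tau\hat{\mathcal T}([k])$ for both critic classes, and $\mathbb E\hat{\mathbf W}=\tau p$.

Let $V$ be the set of points of $[k]$ that occur in $T$. Both empirical risks vanish. Since $\mathbb E|V|\le mp$,
$$gen\ge\tau\Big(p-\frac{mp^2}{k}-\epsilon p\Big)=\frac{\tau k(1-\epsilon)^2}{4m}.$$
Finally, use $k\ge b/2$, $1/p\ge1+m/b$ and $\sqrt2/8>1/6$. ∎

### B.3 Proof of Proposition 4.5

Put $r=(a+b)/m$ and $c=1-2\epsilon$. Let $\pi$ be the law of $V$, and restrict $\mathcal V$ to its support. Fix an absolute $\eta$ small enough for Appendix A, and then a sufficiently small absolute $r_0$.

Lemma A.1, with reference measure $\pi\otimes P^m$, gives $\mathbb E\xi(V)\le\sqrt{2r}$. So $V'=V$ works if $r=0$. It also works if $r>r_0$, because $\omega(r)/\sqrt r$ is increasing.

Assume $0<r\le r_0$. Take $\kappa$ as in Appendix A, and set
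$$\theta=\kappa^{-1}\max\Big\{\sqrt{2(a+c^2b)/m},\ r\Big\}.$$
Then $\theta^2\kappa^2\le2r$, and $\theta\le1$ by the choice of $r_0$.

**Step 1: Truncation.** Clip $\kappa f_v$ to $[-\eta/2,\eta/2]$ and subtract its $P$-mean. Call the result $B_v$. Clipping does not increase variance, so $B$ satisfies the conditions of Appendix A.

Clipping occurs with probability at most $2r^8$. The difference $\kappa f_v-B_v$ is the centered overshoot, and the overshoot has modulus at most $\kappa|f_v|$. Cauchy–Schwarz therefore gives $\log\mathbb E_Pe^{2(\kappa f_v-B_v)}\le Cr$. By Lemma A.1, any selection $V''$ with law $\pi$ satisfies
$$m\kappa\,\mathbb E\xi(V'')\le\sum_i\mathbb EB_{V''}(Z_i)+\tfrac12\big(a+I(V'';Z)\big)+Cmr.\tag{9}$$

**Step 2: Drift and innovation.** Let $Q_i$ be the conditional law of $Z_i$ given the earlier points, and put $k_i=D_{\rm KL}(Q_i\|P)$. Let $\mu_i$ be the posterior of $V''$ given $Z_1,\dots,Z_i$. The chain rule gives
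$$\sum_i\mathbb Ek_i=a,\qquad\sum_i\mathbb ED_{\rm KL}(\mu_i\|\mu_{i-1})=\mathbb ED_{\rm KL}(\mu_m\|\pi)=I(V'';Z).$$
Define
$$\mathcal K(V'')=\sum_i\mathbb E(\mu_i-\mu_{i-1})\cdot B(Z_i),\qquad\mathcal D(V'')=\frac\theta2\sum_i\mathbb Es(\mu_{i-1}).$$
We use the inequality
$$e^w\le1+w+\tfrac12w^2(1+|w|),\qquad|w|\le1.\tag{10}$$
Together with Lemma A.1, it gives
$$\mathbb E_{Q_i}\mu_{i-1}\cdot B\le k_i/\theta+\tfrac\theta2s(\mu_{i-1})+r.$$
Since $\mathbb EB_{V''}(Z_i)=\mathbb E\mu_i\cdot B(Z_i)$ and $a\le mr$, (9) becomes
$$m\kappa\,\mathbb E\xi(V'')\le a/\theta+\mathcal D(V'')+\mathcal K(V'')+\tfrac12I(V'';Z)+Cmr.\tag{11}$$

**Step 3: Constructing the mirror.** Apply Lemma A.4(a) to the posteriors of $V$, with $Q=Q_i$ and $t=m-i$. Take expectations and sum over $i$. The $\mathcal L$ terms telescope, and $\mathbb E\mathcal L_0(\mu_m)=-b$. Hence
$$\mathcal K(V)-\mathcal D(V)\le\mathcal L_m(\pi)+Cmr.\tag{12}$$
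If a posterior lacks full support, apply the argument to $(1-\delta)\mu_i+\delta\pi$, whose information is at most $b$, and let $\delta\to0$.

Now start from $\mu_0'=\pi$. Obtain $\mu_i'$ from $\mu_{i-1}'$ by Lemma A.4(b), with $Q=Q_i$ and $t=m-i$. The minimizer in that lemma can be chosen measurably, since the objective is continuous in $y$ and measurable in the past.

Given $Z$, draw $V'$ from $\mu_m'$. The sequence $(\mu_i')$ is a martingale, so $V'$ has law $\pi$ and posteriors $\mu_i'$. Put $b'=I(V';Z)\le\log|\mathcal V|$. Summing Lemma A.4(b) gives
$$-b'-\mathcal K(V')-\mathcal D(V')\ge\mathcal L_m(\pi)-b'/2-Cmr.$$
Combining this with (12),
$$\mathcal D(V')+\mathcal K(V')+b'/2\le\mathcal D(V)-\mathcal K(V)+Cmr.$$
Apply (11) to $V$ and $V'$, with weights $1-\epsilon$ and $\epsilon$. Since $b\le mr$,
$$m\kappa\big[(1-\epsilon)\mathbb E\xi(V)+\epsilon\mathbb E\xi(V')\big]\le a/\theta+\mathcal D(V)+c\,\mathcal K(V)+Cmr.\tag{13}$$

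**Step 4: Sharing the variance.** Let $\mu_i$ be the posteriors of $V$. Write $\operatorname{Var}_\mu(B)=\sum_v\mu_v(B_v-\mu\cdot B)^2$.

If $c>0$, put $\beta=\theta/(c+\theta)$. Then $c/\beta\le c^2/\theta+1$ and $c\beta(1+\beta)\le c\beta/(1-\beta)=\theta$. Apply Lemma A.1 to $\mu_i,\mu_{i-1}$ and the function $v\mapsto\beta(B_v-\mu_{i-1}\cdot B)$. Using (10),
$$c\,(\mu_i-\mu_{i-1})\cdot B\le(c^2/\theta+1)D_{\rm KL}(\mu_i\|\mu_{i-1})+\tfrac\theta2\operatorname{Var}_{\mu_{i-1}}(B).$$
This also holds when $c=0$.

We have $\operatorname{Var}_\mu(B)\le\eta^2$ and $\mathbb E_P\operatorname{Var}_\mu(B)\le\kappa^2-s(\mu)$. Lemma A.1(i) therefore gives
$$\mathbb E_{Q_i}\big[\theta\operatorname{Var}_{\mu_{i-1}}(B)\big]\le\theta\big(\kappa^2-s(\mu_{i-1})\big)+k_i+2r.$$
Summing over $i$,
$$c\,\mathcal K(V)+\mathcal D(V)\le c^2b/\theta+m\theta\kappa^2/2+Cmr.$$
Insert this in (13) and divide by $m\kappa$:
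$$(1-\epsilon)\mathbb E\xi(V)+\epsilon\mathbb E\xi(V')\le\frac{a+c^2b}{m\theta\kappa}+\frac{\theta\kappa}2+\frac{Cr}\kappa\le\sqrt{\frac{2(a+c^2b)}m}+r+\frac{Cr}\kappa.$$
Finally, $r\le r/\kappa\le8\omega(r)/\eta$, and $\eta$ is an absolute constant. ∎

### B.4 Proof of Theorem 4.3

Rescale so that $\sigma=1$. Since the gap is nonincreasing in $\epsilon$, it suffices to prove the main inequality for $\epsilon\le1/2$.

Condition on $(U,S)$. Let $a_0$ be the divergence of the conditional law of $T$ from $\mathcal T^m$. Let $b_0$ be the mutual information of $V$ and $T$ under the conditional law. Their averages are $I(U,S;T)=I_U$ and $I_V$. The claimed bound is increasing and concave in $(a,b)$. By Jensen's inequality, it suffices to prove it conditionally with $(a_0,b_0)$.

Put $f_v=R_{\mathcal T}(U,v)-\ell_{U,v}$ and $\Delta(v)=R_{\mathcal T}(U,v)-\hat R_{\mathcal S}(U,v)$. These functions are now deterministic. The conditional gap is
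$$(1-\epsilon)\mathbb E\xi(V)+\epsilon\,\mathbb E[\Delta(V)-\hat{\mathbf W}].$$
Assumption 1 gives $\hat{\mathbf W}\ge\Delta(v)-\xi(v)$ for all $v$.

**Finite $\mathcal V$.** Evaluate this inequality at the mirror $V'$. Since $\mathbb E\Delta(V')=\mathbb E\Delta(V)$, the gap is at most $(1-\epsilon)\mathbb E\xi(V)+\epsilon\mathbb E\xi(V')$. Proposition 4.5 finishes this case.

**General $\mathcal V$.** Let $\pi$ be the conditional law of $V$. Take refining finite partitions that generate the Borel sets of $\mathcal V$. Let $f^n$ and $\Delta^n$ be the $\pi$-averages of $f$ and $\Delta$ over the cells of the $n$-th partition.

Averaging preserves sub-Gaussianity, the lower bound on $\hat{\mathbf W}$, and $\mathbb E\Delta(V)$. The cell containing $V$ carries information at most $b_0$. The finite argument, applied to cells, therefore proves the bound up to the error
$$\frac1m\sum_i\mathbb E\big|f_V(Z_i)-f_V^n(Z_i)\big|.$$
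By martingale convergence, $f^n\to f$ almost surely under $\pi\otimes\mathcal T$. Every exponential moment of $|f-f^n|$ is bounded uniformly in $n$. Hence $\mathbb E_{\pi\otimes\mathcal T}e^{\lambda|f-f^n|}\to1$ for each $\lambda>0$. By Lemma A.1, the limit superior of the error is at most $(a_0+b_0)/\lambda$. Let $\lambda\to\infty$.

**The case $\epsilon=1$.** Draw $V'\sim\pi$ conditionally independently of $T$. The gap is at most $\mathbb E\xi(V')$. The function $\int f_v\,d\pi(v)$ is centered and 1-sub-Gaussian, so Lemma A.1 gives $\mathbb E\xi(V')\le\sqrt{2a_0/m}$. ∎

## C MISSING PROOFS IN SECTION 5

### C.1 Proof of Theorem 5.1

In both examples, inputs lie in $\mathbb R^n$ with the supremum metric, labels are zero, $\ell(y,y')=|y-y'|$, and $K=L=M=1$. The class $\mathcal U$ contains the representation $g(0,x)=0$, which will be the only one with zero risk. So $u^*=0$ and $R^*=0$.

The definitions then give $\mathbf W+R^*_{rep}=\mathbb E|\hat Y|=R_{\mathcal T}$. Therefore
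$$\mathcal G=\mathbb E\big[\mathbf W(U,V)-\hat{\mathbf W}(U,V)\big].$$

**(a)** Let $g(u,x)=x_u$ for $u\in[n]$, and let the only predictor be the identity. The coordinates are independent. Their law is $N(2\Lambda,\sigma'^2/4)$ under the target and $N(\Lambda,\sigma'^2)$ under each source. A critic is a 2-Lipschitz function of $x_u$ on the pseudo-labeled target and a 1-Lipschitz function of $x_u$ on the sources. By Gaussian concentration, it is $\sigma'$-sub-Gaussian under both.

The transport cost is $|x_u-x_u'|+|x_u|\ge2x_u-x_u'$. Under the product coupling, the expected difference between the two sides tends to zero as $\Lambda\to\infty$. Hence
$$\mathbf W=3\Lambda+o(1),\qquad\hat{\mathbf W}=2X_u^T-X_u^S+o(1)\ \text{ in }L^1,$$
where superscripts again denote sample means. The variables $3\Lambda-2X_u^T+X_u^S$ are independent centered normals with variance $\sigma'^2(1/m'+1/m_s)$. Let $U\in[n]$ select the largest, and take $\Lambda$ large.

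**(b)** Let $g(1,x)=x$ and $h(v,\tilde x)=\tilde x_v$ for $v\in[n]$. Each source is the point mass at zero, and the target is $N(\Lambda\mathbf 1,\sigma'^2I/4)$. The critics are $\sigma'$-sub-Gaussian as in (a).

There is only one coupling, so $\mathbf W(1,v)=\mathbb E(\|X\|_\infty+|X_v|)$, and $\hat{\mathbf W}(1,v)$ is the corresponding sample mean. Output $U=1$ and the $V$ minimizing the sample mean of $|X_v|$. The terms in $\|X\|_\infty$ cancel in expectation. As $\Lambda\to\infty$, we obtain $\mathcal G\to\sigma'e_n/(2\sqrt{m'})$. ∎
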